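# Equilibria of Infrastructure Network Protection and Recovery under Repeated Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is repaired after an attack can be attacked again. Chen, Touati and Zhu derived the subgame perfect equilibrium (SPE) of a game with one design stage, one attack and one recovery. We extend their main characterization to $T$ attacks by a far-sighted adversary. We keep their assumption that the final period pays for a spanning tree, and we assume that each pause between a recovery and the next attack pays for one link. Part of their limited-recovery regime is covered too. We give a closed-form upper bound on the designer's SPE utility and a necessary and sufficient condition for equality. On $n$ nodes, equality holds for all costs if $T=1$ or $n\ge 6T$, and for all $T$ if removing a link costs at least twice as much as creating one. For long pauses and sufficiently many nodes, we find the sharp cost threshold for deterring arbitrarily many attacks. Under these assumptions and parity conditions, we also compute the designer's SPE utility in a range where Harary networks no longer deter.

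## 1 Introduction

An infrastructure operator can buy redundant links in advance or replace links after they are destroyed. Chen, Touati and Zhu [1] model this choice as a three-stage game on $n$ nodes. Creating a link costs $c_D$, removing one costs $c_A$, and recovery comes a time $\tau_R$ after the attack. When a full rebuild is worthwhile, their Proposition 4.1 shows that the designer builds a Harary network, builds a tree and repairs it, or waits until the attack is over.

With several attacks, this analysis cannot simply be repeated. Redundant links now serve many rounds, but damage also persists. The adversary may therefore accept a loss on one large attack, so that restoring the redundancy is no longer worthwhile and all later attacks are cheap. Deterrence depends on whether the designer's threat to rebuild is credible.

We study the game with $T$ attacks, under the assumptions on pause lengths in Section 2, and prove three results.

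- **A closed form and its exact range** (Proposition 4.1). The designer's SPE utility is at most the largest of four explicit values, and we determine exactly when equality holds. It holds if $T=1$, which recovers [1, Proposition 4.1]. It also holds if $n\ge6T$, if $c_A\ge2c_D$, or if $\tau_R\le 2c_A$.
- **A sharp threshold** (Proposition 4.4). If $\tau_R(1/c_A-1/c_D)\ge2$, the network is disconnected after every attack. Below this threshold, when the pauses are long and $n$ is large enough, one network independent of $T$ deters all attacks.
- **Beyond Harary networks** (Proposition 4.5). In part of the remaining range, with long pauses and large even $n$, we give bounds on the designer's utility that coincide under a parity condition. Deterrence there takes a denser network than it does against one attack.

***Related Works:*** The closest results are those of [1] and its journal version [2], which also studies the choice of the attack and recovery times. Both treat one attack, as do the design games in [3, 4, 5]. The model, the tie-breaking rule and the use of Harary networks [6] come from [1], but our proofs do not rely on its results. Nugraha et al. [7] repeat an attack and recovery game in which the network is reset after each round and the players optimize one round at a time. McDonald [8] studies repeated reconnection against an adversary with a bound on its total removals. The idea that deterrence can unravel backward from the last period is familiar from Selten's chain store game [9] and the race of Harris and Vickers [10]. One cut estimate in Section 4.3 is a known fact about vertex-transitive graphs [11].

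***Organization of the Paper:*** Section 2 defines the game, and Section 3 analyzes its subgames. Section 4 proves the three results. Section 5 gives two examples, and Section 6 states what remains open.

## 2 Dynamic Game Formulation

A *network* is a simple graph on $n\ge3$ fixed nodes, identified with its set of links. We number the attacks backward, so that attack $1$ is the last. They occur at known times $0<\tau=t_T<\dots<t_1$ in the horizon $[0,1]$.

- At time $0$, the designer $D$ creates a network.
- At each time $t_j$, the adversary $A$ removes any set of links, possibly empty.
- At each time $t_j+\tau_R$, where $\tau_R>0$, the designer adds any set of links.

All moves are observed. If the network is disconnected for a total time $W$, the *downtime*, then
$$U_D=1-W-c_D\cdot\#\{\text{links created}\},\qquad U_A=W-c_A\cdot\#\{\text{links removed}\},$$
where $c_D,c_A>0$. For $T=1$ this is the game of [1].

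An SPE always means a pure SPE that obeys the tie rule of [1] at every move: among optimal moves, $A$ removes as many links as possible and $D$ adds as few as possible. Other ties may be broken arbitrarily. Such an SPE exists by backward induction, and our statements hold for every one.

A *pause* runs from a move of $D$ to the next attack, or to time $1$. The pauses have lengths $\sigma_T=\tau$, $\sigma_j=t_j-t_{j+1}-\tau_R$ for $1\le j<T$, and $\sigma_0=1-t_1-\tau_R$. Throughout the paper, one of the following is assumed.

- **Regime 1:** $\sigma_0>(n-1)c_D$, and $\sigma_j>c_D$ for $1\le j<T$.
- **Regime 2:** $\sigma_0\le(n-1)c_D$, and $\sigma_j(1/c_D-1/c_A)\ge2$ for $0\le j<T$.

For $T=1$, Regime 1 is exactly the first regime of [1]. Regime 2 covers only part of their second regime.

We measure payoffs in links. The *loss* of $D$ is $W/c_D$ plus the number of links created. The *gain* of $A$ is $W/c_A$ minus the number of links removed. Put
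$$L=\frac{\tau_R}{c_D}+1,\qquad g=\frac{\tau_R}{c_A}-1,\qquad s_j=\frac{\sigma_j}{c_D}.$$
Removing a bridge that is then replaced gives loss $L$ and gain $g$. In both regimes $s_j>1$ for $j<T$. In Regime 2 we have $c_A>c_D$, and hence $L>g+2$.

Write $\mathsf D_j(F)$ for the subgame in which $D$ is to move, the network is $F$, and $j$ attacks remain. Write $\mathsf A_j(G)$ for the subgame in which attack $j$ meets the network $G$. Loss, gain and downtime in a subgame are counted from its start. The equilibrium gain is never negative, since $A$ can remove nothing.

An attack *causes an outage* if the network is disconnected just after it, whether or not it was connected before. A pause is *down* if the network is disconnected during it.

## 3 Game Analysis

Let $\kappa(F)$ be the number of components of $F$ minus one, let $\lambda(F)$ be its edge connectivity, and let
$$\beta(F)=|F|-(n-1)+\kappa(F)$$
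be its cycle rank. Adding a link either lowers $\kappa$ by one or raises $\beta$ by one. In a play, we process links one at a time and let $I$ be the number of added links that raise $\beta$.

If $G$ is connected and $F\subseteq G$ is not, we can put back $\kappa(F)-1$ links of $G$ and still have a disconnected network. Therefore
$$|G\setminus F|\ge\lambda(G)+\kappa(F)-1,\quad\text{equivalently}\quad \beta(G)-\beta(F)\ge\lambda(G)-1.\tag{1}$$

Let $h(q)$ be the least size of a $q$-edge-connected network. Then $h(1)=n-1$, and $h(q)=\lceil nq/2\rceil$ for $2\le q<n$ by Harary's theorem [6]. Set $h(q)=\infty$ for $q\ge n$. It follows that
$$h(q)-(n-1)\ge\max\{n(q-2)/2+1,\ 2q-3\}\qquad(q\ge2).\tag{2}$$

If the network is never connected in $\mathsf D_j(F)$, the downtime costs $Q_j=s_0+\dots+s_j+j(L-1)$. For $j<T$, call $F$ *repairable* at stage $j$ if $\kappa(F)+jL<Q_j$. This holds whenever $\kappa(F)\le1$, and it always holds in Regime 1. In Regime 2 we have $\sigma_i/c_A\le s_i-2$ for $i<T$, so for $j<T$ the gain in $\mathsf D_j(F)$ is at most
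$$Q_jc_D/c_A\le Q_j-jL+jg-2.\tag{3}$$

**Lemma 3.1.** *The following hold for arbitrary plays.*

*(a) If $G$ is connected, a play of $\mathsf A_j(G)$ with $N$ outages has loss at least $NL+I$.*

*(b) Let $j<T$. Suppose that every attack in a play of $\mathsf D_j(F)$ causes an outage and some pause is not down. Then the loss is at least $\kappa(F)+jL$, strictly so if the first pause is down.*

*(c) Suppose that the first $N$ attacks of the game cause outages and one of the first $N+1$ pauses is not down. The loss is at least $n-1+NL+I$ if the initial pause is not down, and at least $n-2+s_T+NL+I$ if it is.*

*Proof.* An outage costs $L-1$. The pause after it costs at least $1$ more, because either it is down or $D$ adds a link that lowers $\kappa$. This proves (a).

For (b), consider the first pause that is not down. By then $D$ has added at least $\kappa(F)$ links that lower $\kappa$. Each earlier pause costs more than $1$, and each later pause costs at least $1$. The same count proves (c), where the initial pause costs $s_T$ if it is down. ∎

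Say that $\mathsf D_j(F)$ is *patched* if its equilibrium play is as follows. First $D$ connects $F$ with exactly $\kappa(F)$ links. Then every attack removes a minimum cut, and $D$ reconnects with one link. The loss is $\kappa(F)+jL$. If $F$ is disconnected, all these cuts are bridges and the gain is $jg$. If $F$ is connected and $j\ge1$, the gain is $jg+1-\lambda(F)$.

**Lemma 3.2.** *Let $j<T$ and let $G$ be connected. Suppose that $\mathsf D_j(F)$ is patched for every disconnected repairable $F\subseteq G$. Then the best disconnecting attacks in $\mathsf A_{j+1}(G)$ are exactly the minimum cuts, and they gain $(j+1)g+1-\lambda(G)$.*

*Proof.* Suppose that removing $x$ links leaves a disconnected network $F$. If $F$ is repairable, as it is after a minimum cut, the gain is $(j+1)g+1-x$. Otherwise $Q_j-jL\le\kappa(F)$, and by (3) and (1) the gain is at most
$$g+1-x+\kappa(F)+jg-2\le(j+1)g-\lambda(G).\qquad∎$$

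Near the end of the game, rebuilding redundancy may never pay. To mark this phase, define
$$J=\min\big(\{T\}\cup\{j\ge1:\lfloor jg\rfloor+1<jL\}\big),$$
$$q=\lfloor Jg\rfloor+2,\qquad \delta=h(q),\qquad\Delta=\delta-(n-1).$$
If $J=1$, then $q=\lfloor\tau_R/c_A\rfloor+1$, the connectivity used in [1]. If $J\ge2$, then $1<L\le\lfloor g\rfloor+1$, so $g\ge1$ and we are in Regime 1. Note also that $\Delta>0$ implies $g\ge0$.

**Lemma 3.3.** *(a) If $0\le j<J$ and $F$ is disconnected and repairable, then $\mathsf D_j(F)$ is patched.*

*(b) Let $1\le j\le J$ and let $G$ be connected. If $\lambda(G)\le jg+1$, then $A$ removes a minimum cut in $\mathsf A_j(G)$ and the rest of the game is patched. Otherwise no link is removed or added in $\mathsf A_j(G)$.*

*Proof.* Part (a) is immediate for $j=0$. Let $j\ge1$ and assume both parts for smaller indices.

For (b), consider any move of $A$ followed by equilibrium play. By Lemma 3.2, the best immediate outage gains $jg+1-\lambda(G)$. If the first outage comes at attack $i<j$, then $J\ge2$, and $A$ has by then removed at least $\lambda(G)$ links. By (a), the gain is at most $ig+1-\lambda(G)$, which is smaller. A play without outages gains at most $0$, with equality only if nothing is removed. With the tie rule, this determines the move of $A$. When $\lambda(G)>jg+1$, the designer then obtains loss $0$ by adding nothing, by induction.

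For (a), we have $J\ge 2$, so every network is repairable. Let $D$ move to $G\supseteq F$.

- If $G$ is connected and $\lambda(G)\le jg+1$, the loss is $|G\setminus F|+jL$. This case includes every reconnection with $\kappa(F)$ links, since those links are bridges.
- If $\lambda(G)>jg+1$, then (1) and $j<J$ give $|G\setminus F|\ge\kappa(F)+\lfloor jg\rfloor+1\ge\kappa(F)+jL$.
- If $G$ is disconnected, induction bounds the loss below by $|G\setminus F|+s_j+(L-1)+\kappa(G)+(j-1)L>\kappa(F)+jL$.

The tie rule therefore selects a reconnection with $\kappa(F)$ links. ∎

**Lemma 3.4.** *Let $J\le j\le T$.*

*(a) Let $D$ make any move in $\mathsf D_j(F)$, followed by equilibrium play. If some attack causes no outage, the loss is at least $\delta-|F|$, with equality only if there is no downtime.*

*(b) If $j<T$, $F$ is repairable and $\beta(F)+jL\le\Delta$, then $\mathsf D_j(F)$ is patched.*

*(c) If $j<T$, $G$ is connected and $\beta(G)+jL\le\Delta$, then $A$ removes a minimum cut in $\mathsf A_{j+1}(G)$ and the rest of the game is patched.*

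*Proof.* We use induction on $j$.

(a) By Lemma 3.3(a), an outage at attack $J$ is followed by outages at all later attacks. Hence there is a least $i\ge J$ such that attack $i$ causes no outage. Let $G$ be the connected network it meets. The designer has added at least $|G|-|F|$ links by then.

If $i=J$, Lemma 3.3(b) gives $\lambda(G)\ge q$, so $|G|\ge\delta$ and the claim follows. If $i>J$, part (c) for $i-1$ gives $|G|+(i-1)L>\delta$. All $i-1$ later attacks cause outages, so by Lemma 3.1(a) the loss exceeds $\delta-|F|$.

(b) Connecting $F$ with $\kappa(F)$ links gives a network of size less than $\delta$, and hence of connectivity less than $q$. Patched play follows, by Lemma 3.3(b) if $j=J$ and by (c) for $j-1$ otherwise. Its loss $\kappa(F)+jL$ is less than $Q_j$ and at most $\delta-|F|$. By (a) and Lemma 3.1(b), no move does better, and every move that leaves the network disconnected does worse. The tie rule finishes the proof.

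(c) Part (b) applies to every repairable $F\subseteq G$, so Lemma 3.2 handles the disconnecting attacks. An attack that removes $x$ links and leaves a connected $F$ gains
$$jg+1-\lambda(F)-x\le jg+1-\lambda(G).$$
Since $g\ge0$, a minimum cut gains at least as much. A tie forces $x=\lambda(G)-\lambda(F)<\lambda(G)$, and then the tie rule selects the cut. ∎

## 4 SPE Analysis of the Game

We first give the closed form, then the threshold for deterrence, and finally a range in which a denser network is needed.

### 4.1 The Closed Form in Regimes 1 and 2

Table 1 lists the candidate outcomes, numbered as the corresponding situations in [1].

| Situation | Play | Loss | $U_D$ | $U_A$ |
|---|---|---|---|---|
| 1 | A $q$-edge-connected network with $\delta$ links; no removals | $\Lambda_1=\delta$ | $1-\delta c_D$ | $0$ |
| 2 | A tree at time $0$; one link removed and one added per attack | $\Lambda_2=n-1+TL$ | $1-T\tau_R-(n-1+T)c_D$ | $T(\tau_R-c_A)$ |
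| 4 | Nothing at time $0$; a tree at time $\tau+\tau_R$; then as in 2 | $\Lambda_4=n-2+s_T+TL$ | $1-\tau-T\tau_R-(n-2+T)c_D$ | $\tau+T\tau_R-(T-1)c_A$ |
| 5 | Nothing is built | $\Lambda_5=1/c_D$ | $0$ | $1$ |

*Table 1: Candidate outcomes. In Situation 1 all $\delta$ links are in place before attack $J$, and at time $0$ if $J=1$.*

The credibility of rebuilding is expressed by the condition
$$\lceil jL\rceil>\min\{\Delta,\ (j+1)g\}\quad\text{for all } J\le j<T.\tag{C}$$

**Proposition 4.1.** *In Regimes 1 and 2, every SPE satisfies*
$$U_D\le1-c_D\min\{\Lambda_1,\Lambda_2,\Lambda_4,\Lambda_5\}.\tag{4}$$
*Equality holds if and only if (C) holds or $\Lambda_1\ge\min\{\Lambda_2,\Lambda_4,\Lambda_5\}$. If equality holds and only one row of Table 1 attains the minimum, then the play and both utilities are those of that row.*

The proof needs one more lemma.

**Lemma 4.2.** *Let $\delta<\infty$.*

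*(a) If (C) holds and $H$ is $q$-edge-connected with $\delta$ links, then no link is removed or added in $\mathsf A_T(H)$.*

*(b) If (C) fails, no SPE has both loss $\delta$ and zero downtime.*

*Proof.* (a) The claim holds for $\mathsf A_J(H)$ by Lemma 3.3(b). Assume it for $\mathsf A_j(H)$, where $J\le j<T$. Let attack $j+1$ remove $x\ge1$ links from $H$, leaving $F$, and write $\kappa=\kappa(F)$. The designer can restore $H$, so the loss in $\mathsf D_j(F)$ is at most $x=\delta-|F|$. It suffices to show that the attack has negative gain. One of three cases holds.

*Case 1: $F$ is repairable and $\kappa+jL\le x$.* Since $x-\kappa=\Delta-\beta(F)$, Lemma 3.4(b) applies, and $g\ge0$. The gain is at most $(j+1)g-(x-\kappa)$. This is negative by (C), because $\lceil jL\rceil\le x-\kappa\le\Delta$.

*Case 2: $x<\min\{\kappa+jL,Q_j\}$.* By Lemmas 3.1(b) and 3.4(a), there is no downtime in $\mathsf D_j(F)$. The gain is at most $-x$ if $F$ is connected, and at most $g+1-q<0$ otherwise.

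*Case 3: $F$ is not repairable and $Q_j\le x$.* We are in Regime 2, so $J=1$ and $L>g$. We have $\Delta\ge\lfloor2g\rfloor$, by (2) if $g\ge0$ and trivially otherwise. Thus (C) at index $1$ gives $\lceil L\rceil>2g$. By (3), the gain is at most $(j+1)g-jL-1\le2g-L-1<0$.

(b) Let (C) fail at $j$, and suppose that such an SPE exists. No link is removed in it, as the gain is nonnegative. Attack $j+1$ meets a connected network $G$ with $|G|\le\delta$, so $\lambda(G)\le q$.

Let $A$ deviate by removing a minimum cut. This lowers $\beta$ by at most $q-1<JL\le jL$. Let $A$ also remove non-bridges until $\beta\le\Delta-\lceil jL\rceil$, which is possible because $\lceil jL\rceil\le\Delta$. At most $\lceil jL\rceil+1$ links are removed, and two components remain. By Lemma 3.4(b), the deviation gains at least $(j+1)g-\lceil jL\rceil\ge0$. This contradicts optimality or the tie rule. ∎

*Proof of Proposition 4.1.* If the network is never connected, the loss is at least $\Lambda_5$. If it is connected at some time and all attacks cause outages, Lemma 3.1(c) gives at least $\Lambda_2$ or $\Lambda_4$, according to the initial pause. Otherwise Lemma 3.4(a) gives at least $\Lambda_1$, with equality only if there is no downtime. This proves (4). With Lemma 4.2(b), it also shows that (4) is strict if (C) fails and $\Lambda_1$ is the unique minimum.

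The designer can always secure $\Lambda_5$. Under (C), it can secure a finite $\Lambda_1$ by Lemma 4.2(a). By Lemmas 3.3(b) and 3.4(c), a tree met by attack $j$ leads to patched play whenever $\Delta>0$ and $(j-1)L\le\Delta$. So $D$ can secure $\Lambda_2$ if $\Lambda_2\le\Lambda_1$, and $\Lambda_4$ if $\Lambda_4\le\Lambda_1$. This proves the criterion for equality.

Finally, suppose that equality holds with a unique minimizing row.

- In row 1 there is no downtime, so nothing is removed, and attack $J$ meets a $q$-edge-connected network. If $J=1$, so does attack $T$, since removing a cut of fewer than $q$ links would have nonnegative gain.
- In row 2 the initial network is connected. The tie rule selects a tree, and patched play follows.
- In row 4 the tie rule selects the empty network. It is repairable at stage $T-1$ because $\Lambda_4<\Lambda_5$, so Lemma 3.3(a) or 3.4(b) applies.
- In row 5 the network is never connected and no link is built. ∎

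**Corollary 4.3.** *In Regimes 1 and 2, equality holds in (4) in each of the following cases.*

1. *$\lceil L\rceil>2g$, which holds in particular if $c_A\ge2c_D$. Here $J=1$.*
2. *$T=1$ or $n\ge6T$.*
3. *$L\le g$. Here every attack causes an outage.*
4. *$\tau_R\le2c_A$. If $\tau_R=2c_A$, then $q=\min\{T,\lfloor c_D/\tau_R\rfloor+1\}+2$.*

*Proof.* Put $\ell=\lceil L\rceil\ge2$.

In case 1, $L>\ell-1\ge\ell/2>g$, so $J=1$. Moreover
$$\lceil jL\rceil\ge\ell+(j-1)(\ell-1)>(j+1)g,$$
which gives (C). If $c_A\ge2c_D$, then $L\ge2g+3$.

In case 2, (C) is vacuous for $T=1$. Let $n\ge6T$. By case 1 we may assume $\ell\le2g$. Then $g\ge1$ and $L\le\lfloor2g\rfloor\le3\lfloor g\rfloor$. By (2), $\Delta\ge n\lfloor g\rfloor/2\ge TL$, so $\Lambda_1\ge\Lambda_2$.

In case 3, $J=T$ and $\Delta\ge q-1>Tg\ge TL$. Thus equality holds and the loss is below $\Lambda_1$. By Lemma 3.4(a), all attacks cause outages.

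In case 4, $g\le1$, and $g<1$ falls under case 1. For $g=1$, the inequality defining $J$ reads $j(L-1)>1$. This gives the formula for $q$, and it gives $\lceil jL\rceil>j+1$ for $J\le j<T$. ∎

### 4.2 Regime 1: The Threshold $L=g$

The inequality $L\le g$ is the same as $\tau_R(1/c_A-1/c_D)\ge2$. Say that the *pauses are long* if Regime 1 holds and $\sigma_j\ge n^2c_D$ for $1\le j<T$. For $g<0$, a tree deters all attacks by Lemma 4.2(a), so we consider $g\ge0$.

**Proposition 4.4.** *(a) If $L\le g$, every attack causes an outage in every SPE.*

*(b) Suppose that $L>g\ge0$, the pauses are long, and*
$$n>r:=\left\lfloor\frac{gL}{L-g}\right\rfloor+2.$$
*If $G$ is $r$-edge-connected, then no link is removed or added in any $\mathsf A_j(G)$. Hence $U_D\ge1-c_D\lceil nr/2\rceil$, whatever the value of $T$.*

*Proof.* Part (a) is case 3 of Corollary 4.3. For (b), use induction on $j$. Let attack $j$ remove $x\ge1$ links, leaving $F$, and let $N$ later attacks cause outages.

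Restoring $G$ bounds the subsequent loss by $x<n^2$. So no later intermediate pause is down, and in Regime 1 the final pause is not down either. Each later outage therefore takes at least one removal, and the subsequent gain is at most $Ng$. Lemma 3.1(a) gives $\kappa(F)+NL\le x$.

If $F$ is connected, the attack gains at most $Ng-x<0$. Otherwise
$$NL\le x-1\qquad\text{and}\qquad\text{gain}\le(N+1)g-(x-1).\tag{5}$$
The gain is then at most $g-(x-1)(L-g)/L$, which is negative because $x\ge r$. ∎

The value of $r$ cannot be lowered in general. For $g=1$ and $T>c_D/\tau_R$, it equals the connectivity $q$ in case 4 of Corollary 4.3, which is necessary by Lemma 3.3(b).

### 4.3 Regime 1: $3g/2<L$ and $\lceil L\rceil\le2g$

Put
$$\ell=\lceil L\rceil,\qquad p=\lfloor g\rfloor+2,\qquad d=2p+\lfloor2g\rfloor+1-\ell,$$
$$\delta_-=\left\lceil\frac{n\lfloor d^2/4\rfloor}{d}\right\rceil,\qquad\delta_+=\frac n2\left\lceil\frac d2\right\rceil.$$
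By Lemma 3.3(b), the last attack causes no outage exactly when it meets a $p$-edge-connected network.

**Proposition 4.5.** *Suppose that $T\ge2$, the pauses are long, $3g/2<L$, $\ell\le2g$, and $n\ge3p$ is even. If $\min\{\Lambda_2,\Lambda_4\}\le\delta_-$, every SPE has loss $\min\{\Lambda_2,\Lambda_4\}$. Otherwise its loss lies between $\delta_-$ and $\delta_+$. In particular, if $d$ is even, then*
$$U_D=1-c_D\min\{nd/4,\ \Lambda_2,\ \Lambda_4\}.$$

Thus, for even $d$, the degree $d/2>p$ replaces the Harary degree $p$. We assume the hypotheses of the proposition for the rest of this section. They give
$$p\ge3,\qquad p-2\le g<p-1,\qquad 2\le\ell\le\lfloor2g\rfloor\le2p-3\le h(p)-(n-1).\tag{6}$$

Define $\gamma(F)$ so that $\kappa(F)+\gamma(F)$ is the least number of new links that make $F$ $p$-edge-connected. Equivalently, $\gamma(F)$ is the least increase of $\beta$ needed. Call $F$ *lost* if $\kappa(F)=1$ and $\gamma(F)\ge\ell$. Removing a non-bridge from a lost network leaves it lost.

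**Lemma 4.6.** *Let $G$ be connected.*

*(a) If $|G|<\delta_-$, then $G$ contains a lost $F$ with $\beta(G)-\beta(F)\le2g$.*

*(b) Let $F_0\subseteq G\cap F_1$, where $F_1$ is disconnected and $\gamma(F_1)\ge\ell$. Then $G$ contains a lost $F$ with $\beta(F)\ge\beta(F_0)-(p-2)$.*

*Proof.* (a) We first find two nodes that together meet at most $d-2$ links. If there are none, any two degrees sum to at least $d-1$, and to at least $d$ for adjacent nodes. Let $b=\lfloor d/2\rfloor$.

If all degrees are at least $b$, then
$$n=\sum_{uv\in G}\Big(\frac1{\deg u}+\frac1{\deg v}\Big)\le|G|\Big(\frac1b+\frac1{d-b}\Big)=\frac{|G|\,d}{\lfloor d^2/4\rfloor}.$$
If some node has degree $b-t$ with $t\ge1$, all other nodes have degree at least $d-b-1+t$, and its neighbors have at least one more. The degree sum is then at least $b+(n-1)(d-b)\ge nd/2$. Both cases contradict $|G|<\delta_-$.

Fix such a pair $v,w$. For a network $K$, let $K^\circ$ be $K$ without the links meeting $v$ or $w$, and put $\varphi(K)=\beta(K)-\beta(K^\circ)$. Suppose $K$ is connected. Then $K^\circ$ has components $\{v\}$, $\{w\}$ and $m\ge1$ others, and
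$$|K\setminus K^\circ|=m+1+\varphi(K).$$
Let $\mu(K)$ be the least number of links of $K$ leaving one of these $m+2$ components. The left side is at least $2\mu(K)-1$ and at least $m\mu(K)$. Using the first bound for $m=1$ and the second for $m\ge2$, we get
$$2\mu(K)-3\le\varphi(K)\le|K\setminus K^\circ|-2.$$
In particular, $\varphi\ge2p-3$ on $p$-edge-connected networks. Adding links raises $\varphi$ by no more than it raises $\beta$. Hence $\gamma(F)\ge2p-3-\varphi(F)$ for every $F$.

Now $\varphi(G)\le d-4=(2p-3-\ell)+\lfloor2g\rfloor$. By (6), $\mu(G)-1\le(\varphi(G)+1)/2\le2g$. From a cut attaining $\mu(G)$, remove non-bridges one at a time until the network has a bridge. Then remove non-bridges meeting $v$ or $w$ until $\varphi\le2p-3-\ell$; such a link exists while $\varphi>0$. Every removal so far lowers both $\beta$ and $\varphi$ by one, so their number is at most $\max\{\mu(G)-1,\lfloor2g\rfloor\}\le2g$. Removing a bridge now leaves the required lost network.

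(b) The network $F_0$ is disconnected. If it has two components, then so does $F_1$, and $F_0$ itself is lost.

If $F_0$ has $c\ge4$ components, add $c-2$ links of $G$ to obtain $F$ with two components and $\beta(F)=\beta(F_0)$. A $p$-edge-connected network has at least $cp/2$ links between the components of $F_0$. So $\gamma(F)\ge cp/2-(c-1)\ge2p-3\ge\ell$.

If $F_0$ has three components and one of them has a cut of fewer than $p$ links, remove a minimum cut of that component. This lowers $\beta$ by at most $p-2$, and the preceding case applies.

In the remaining case, each of the three components is a single node or is $p$-edge-connected. A network containing $F_0$ is then $p$-edge-connected exactly when at least $p$ links leave each component. Let $F$ be $F_0$ plus one link of $G$ between two components.

Suppose $F$ is not lost. Then some set $M$ of at most $\ell+1<2p$ links makes $F_0$ $p$-edge-connected. Every two components are joined by a link of $M$, since otherwise $|M|\ge2p$. If $\kappa(F_1)=2$, adding $M$ shows that $\gamma(F_1)\le\ell-1$. If $\kappa(F_1)=1$, then $F_1$ has a link between two components of $F_0$, and this link can take the place of one link of $M$. Again $\gamma(F_1)\le\ell-1$, a contradiction. ∎

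We return to the game. Since $r<3g+2<n$, Proposition 4.4(b) applies to the complete network. So $D$ can secure a loss below $n^2$ at any move, and no pause after the first attack is down in the equilibrium of any subgame.

Consider the equilibrium of $\mathsf A_j(G)$ with $G$ connected. Suppose it has $N$ outages and $X$ removals, of which $Y$ lower $\beta$. Each outage takes a removal that does not lower $\beta$, so
$$\text{gain}=Ng-(X-N)\le Ng-Y.\tag{7}$$

We also use the following observation.

**(O)** *If attack $2$ causes no outage in the equilibrium of $\mathsf A_2(G)$, then neither does attack $1$.*

Indeed, suppose otherwise, and let attack $2$ remove $x$ links. The gain is at most $g+1-\max\{\lambda(G),x+1\}$. Removing a minimum cut at once gains at least $g+1-\lambda(G)$, and it removes more links in case of a tie.

**Lemma 4.7.** *Let $1\le j<T$.*

*(a) Let $F$ be lost, and suppose that $j=1$ or $|F|+1+jL\le\delta_-$. Then the gain in $\mathsf D_j(F)$ is $jg$. If $G$ is a connected network obtained by adding one link to $F$, the loss in $\mathsf A_{j+1}(G)$ is at most $(j+1)L$.*

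*(b) For any network $G$, if attack $j+1$ causes no outage in the equilibrium of $\mathsf A_{j+1}(G)$, then the loss in that subgame is at least $\delta_--|G|$.*

*Proof.* We use induction on $j$.

(a) The loss in $\mathsf A_j(G)$ is at most $jL$, by Lemma 3.3(b) if $j=1$ and by induction otherwise. So reconnecting $F$ with one link gives loss at most $1+jL$.

Suppose instead that $D$ reconnects with $1+I_0$ links, where $I_0\ge1$. We show that the loss is at least $1+jL$. If all attacks cause outages, this follows from Lemma 3.1(a). If some attack $i\ge2$ causes none, (b) for $i-1$ gives a loss of at least $\delta_--|F|\ge1+jL$.

It remains to consider a play in which only attack $1$ causes no outage. If $j=1$, then $I_0\ge\gamma(F)\ge L$, as required. If $j\ge2$, the gain is at most $(j-1)g$. By induction, $A$ could gain $jg-I_0$ by returning to $F$, so $I_0\ge g$. After the outage at attack $2$, the designer raises $\beta$ by at least $p-1>g$, by (1). The loss thus exceeds $1+(j-1)L+2g\ge1+jL$.

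By the tie rule, $D$ adds one link. The adversary gains $jg$ by removing that link, and it cannot gain more by (7).

Consequently, in $\mathsf A_{j+1}(G)$ the adversary can gain $(j+1)g$ by moving to $F$. By (7), the equilibrium has $N=X=j+1$, so attack $j+1$ removes exactly one link. The designer can restore that link, which bounds the loss by $L+jL$.

(b) The network $G$ is connected. Suppose the loss is less than $\delta_--|G|$. Then $|G|<\delta_-$, and by (b) for smaller indices, attacks $j,\dots,2$ all cause outages. So $N\in\{j-1,j\}$, and Lemma 3.1(a) gives
$$|G|+NL+I<\delta_-.\tag{8}$$
We will find a lost $F\subseteq G$ that satisfies the hypothesis of (a) and has
$$y:=\beta(G)-\beta(F)\le(j+1-N)g+Y.$$
Moving to $F$ then gains $(j+1)g-y\ge Ng-Y$, which is at least the equilibrium gain by (7). In case of a tie, it removes $y+1>Y$ links, whereas the equilibrium move removes at most $Y$. This is a contradiction.

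*Case $N=j-1$.* Take $F$ from Lemma 4.6(a), and remove further non-bridges until $y=\min\{\beta(G),\lfloor2g\rfloor\}$. Attack $1$ meets a $p$-edge-connected network, so $\beta(G)+I\ge\ell$ by (6). Hence $y+I\ge L$, and by (8),
$$|F|+1+jL=|G|-y+jL\le|G|+(j-1)L+I<\delta_-.$$

*Case $N=j$.* By (O), $j\ge2$. Let $F_1$ be the disconnected network left by attack $2$. The loss in $\mathsf D_1(F_1)$ is at least $\kappa(F_1)+L$, while $D$ could secure $\kappa(F_1)+\gamma(F_1)$. So $\gamma(F_1)\ge\ell$.

Let $F_0$ consist of the links of $G$ that have never been removed up to that point. A removal that breaks a cycle among the surviving links of $G$ also breaks a cycle of the current network. Hence $\beta(F_0)\ge\beta(G)-Y$. Lemma 4.6(b) gives a lost $F$ with $y\le Y+p-2\le Y+g$. Finally, $|F|+1+jL\le|G|+jL<\delta_-$ by (8). ∎

For the upper bound on the loss, let $k=\lceil d/2\rceil$ and $e=k-p\ge1$. Since $d-2p<g/2+1<p-1$, we have $2k\le3p\le n$. Let $\Gamma$ have nodes $u_i,w_i$ for $i\in\mathbb Z_{n/2}$, with $u_i$ joined to $w_i,\dots,w_{i+k-1}$. This network is connected, bipartite, $k$-regular and vertex-transitive, and it has $\delta_+$ links.

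**Lemma 4.8.** *No link is removed or added in any $\mathsf A_j(\Gamma)$.*

*Proof.* At least $2k-2$ links leave every node set $S$ with $2\le|S|\le n-2$. This is known for connected triangle-free vertex-transitive graphs [11], and we include the short argument. Choose such an $S$ with the fewest leaving links, say $c$, and then of least size. Suppose $c<2k-2$. Since $\Gamma$ is bipartite, $c\ge k|S|-|S|^2/2$, which forces $|S|>2k-2>c$.

Thus some $v\in S$ has all its neighbors in $S$. Some $u\in S$ has a neighbor outside $S$, and by minimality $u$ also has one inside. Let $S'$ be the image of $S$ under an automorphism taking $v$ to $u$. Then $2\le|S\cap S'|<|S|\le n/2$ and $|S\cup S'|\le n-2$. By submodularity of the cut function, at most $c$ links leave $S\cap S'$. This contradicts the choice of $S$.

Now use induction on $j$, and suppose that an attack removing $x\ge1$ links has nonnegative gain. As in the proof of Proposition 4.4(b), the subsequent loss is at most $x$, the attack disconnects $\Gamma$, and (5) holds, with $N$ counting the later outages.

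We cannot have $N=0$, since $x\ge k>g+1$. We cannot have $N\ge2$, since then $NL>3Ng/2\ge(N+1)g$. So $N=1$ and
$$x\le\lfloor2g\rfloor+1\le2p-2<2k-2.$$
The attack therefore removes all $k$ links at some node $v$. From $p+1\le x\le2g+1$ we get $g\ge\max\{p/2,p-2\}$. Hence $L>3g/2\ge p-1$, and $\ell\ge p$.

Suppose $j\ge3$. By (O), the single later outage is not at attack $1$. So $D$ must add at least $p$ links at $v$. The subsequent loss is then at least $L-1+p>2p-2\ge x$, a contradiction.

Suppose $j=2$. Let $D$ restore all removed links except the following:

- a set $M$ of $\min\{e,x-k\}$ removed links not meeting $v$;
- $e$ links at $v$ whose other ends meet fewer than $e$ links of $M$.

The second choice is possible because at most two nodes meet $e$ links of $M$, and $k-2\ge e$. Every degree is now at least $k-e=p$. Every other cut has at least $2k-2-2e\ge p$ links. So the network is $p$-edge-connected, and it cost $\max\{p,x-2e\}\le\ell<1+L$ links. This is better than any play with $N=1$, again a contradiction. ∎

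*Proof of Proposition 4.5.* Let $\Lambda'=\min\{\Lambda_2,\Lambda_4\}$. If some attack $i\ge2$ causes no outage, the loss is at least $\delta_-$ by Lemma 4.7(b). If all attacks cause outages, it is at least $\Lambda'$ by Lemma 3.1(c). If only attack $1$ causes none, then $I\ge h(p)-(n-1)\ge L$, and Lemma 3.1(c) with $N=T-1$ again gives $\Lambda'$. So the loss is at least $\min\{\delta_-,\Lambda'\}$.

By Lemma 4.8, the loss is at most $\delta_+$. Now suppose $\Lambda'\le\delta_-$. A tree minus one link is lost, by (6). Thus Lemma 4.7(a), or Lemma 3.3(b) if only one attack remains, shows that $D$ secures $\Lambda'$ by building a tree at time $0$ or $\tau+\tau_R$. For even $d$, we have $\delta_-=\delta_+=nd/4$. ∎

## 5 Case Studies

Consider a relay network of $n=10$ unmanned aerial vehicles, the application used in [1]. Take $c_D=0.01$, $c_A=0.02$ and $\tau_R=0.045$. Then $L=5.5$, $g=1.25$, $q=3$ and $\delta=15$, and Corollary 4.3 applies. Against one attack at time $0.3$, the designer builds a tree and repairs it, with $(U_D,U_A)=(0.855,0.025)$. Now add attacks at any nonempty subset of the times $0.4,0.5,\dots,0.8$. The designer then builds a $3$-edge-connected network with $15$ links, which is never attacked, and $(U_D,U_A)=(0.85,0)$.

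Next take $n=22$, $c_D=10^{-5}$ and $\tau_R=8c_D=6c_A$, with $2\le T\le100$ attacks at the times $i/(T+1)$. Then $L=9$, $g=5$ and $d=16$, and the pauses are long. A $7$-edge-connected network with $77$ links would deter a single attack. With two attacks left, however, the adversary can remove $10$ links from it, after which the designer only patches it. By Proposition 4.5, the equilibrium loss is $\min\{88,\ 21+9T\}$. A tree is optimal for $T\le7$, and an $8$-regular network is optimal for $T\ge8$.

## 6 Conclusion

We have extended the main equilibrium characterization of [1] from one attack to any number of attacks, and determined exactly when the resulting closed form holds in Regimes 1 and 2. With long pauses and enough nodes, lasting deterrence is possible exactly when $\tau_R(1/c_A-1/c_D)<2$.

The game is not solved for all parameters. Within the two regimes, the bound (4) can be strict only if $n<6T$, $1<g<L$ and $\lceil L\rceil\le2g$. When it is strict, we obtain the exact utility only in the cases given by Proposition 4.5. The other cases, and schedules outside the two regimes, remain open.
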